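# Limits of inference given the numbers of events in hazard probability and odds models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With discrete-time survival data, partial likelihood and weighted Mantel–Haenszel estimation condition on the number of events in one risk set at a time. Tan (2020) conjectured that the usual normal approximation remains valid given all these numbers. We show that this fails, and determine what any method must give up to achieve such validity. We assume a fixed number $J\ge2$ of time points, bounded covariates, a nonzero coefficient vector, and a true law under which censoring is independent of the covariates. Coverage is required under local perturbations of all parameters, including the joint law of covariates and censoring.

We obtain an information bound, which is attained whenever it is nonsingular. For two samples, it equals the information in the last $2\times2$ table in the hazard odds model, and it is zero in the hazard probability model. For a scalar covariate whose linear predictor has range $\Delta$, at most a fraction $\tanh^2(\Delta/2)$ of the information is retained, apart from the last risk set in the odds model. This holds for every $J$ and all baseline hazards, and the largest possible fraction is asymptotic to $\Delta^2/16$ as $\Delta\to0$. In Cox's continuous-time model with two samples, unequal hazards and a fixed follow-up period, no confidence set that is valid given the event times has expected length $O(n^{-1/2})$.

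## 1 Introduction

Cox (1972) motivated his analysis of survival data by conditioning on the times at which events occur and, in discrete time, on their multiplicities. The idea is attractive because an unrestricted baseline hazard can account for the numbers of events $T_1,\ldots,T_J$ by itself. Tan (2020) proposed a weighted Mantel–Haenszel estimator for Cox's hazard odds model, and studied the Breslow–Peto estimator in a hazard probability model. His Proposition 5 shows that the $j$th Mantel–Haenszel term and its variance estimator are unbiased given $T_j$, the $j$th risk set and the covariates. He then conjectured that, given $(T_1,\ldots,T_J)$, the estimator is asymptotically normal around the true value with the sandwich variance.

Three lines of earlier work bear on this question. The first concerns successive conditioning. It has long been known that Cox's product is not a conditional likelihood (Kalbfleisch & Prentice 1973; Cox 1975). It nevertheless yields efficient estimators, both in continuous time (Begun et al. 1983) and with finitely many mass points (Baer 2026). These efficiency results are unconditional. The second line concerns a single total in logistic regression, where conditioning costs nothing to first order (Prentice & Pyke 1979); see also the recent preprint arXiv:2612.40759. The third concerns sampling stratified on the outcome, which is what fixing all the $T_j$ amounts to. General efficiency theory for such sampling is due to Cosslett (1981) and Breslow et al. (2000). Greenland (1994) noted that continuation-ratio models, which include the hazard odds model, are not preserved by it. To our knowledge, the resulting loss of information in hazard models has not been determined.

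We obtain the following results under the assumptions of Section 2, with a nonzero coefficient vector.

- The conjecture fails for every $J\ge2$. Given the numbers of events, the weighted Mantel–Haenszel estimator has a random bias of order $n^{-1/2}$. So does every efficient estimator in the odds model.

- For two samples, the last table alone is asymptotically optimal among conditionally valid methods in the odds model. In the probability model, no such method has the root-$n$ rate.

- For general covariates, we bound the information retained about the size of the coefficient vector, uniformly over time grids, baseline hazards and censoring distributions. For example, take a scalar covariate in the probability model, with hazards varying by a factor of at most 2 across individuals. Conditional validity then costs at least $8/9$ of the information.

The reduction to an information bound adapts a familiar idea from outcome-stratified sampling: reweighting the outcome categories leaves the conditional law unchanged. The main technical step is to construct one set of weights that imitates a change in the coefficients in all risk sets at once. The construction uses a property shared by Tan's two models, namely that the reciprocal of the hazard is an affine function of $\mathrm e^{-x^{\mathrm T}\beta}$. All proofs are in the Appendix.

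## 2 Data and models

An individual has covariates $X$, an event time $\tilde T\in\{t_1,\ldots,t_{J+1}\}$ and a censoring time $C\in\{t_1,\ldots,t_J\}$, with $\tilde T$ and $C$ independent given $X$. We observe $n$ independent copies of $O=(Y,\delta,X)$, where $Y=\min(\tilde T,C)$ and $\delta=1\{\tilde T\le C\}$. Write
$$R_j=1\{Y\ge t_j\},\qquad D_j=1\{Y=t_j,\delta=1\},\qquad T_j=\sum_{i=1}^nD_{ji},\qquad \mathbf T=(T_1,\ldots,T_J).$$
Let $p_j(x)=1-q_j(x)=P(D_j=1\mid R_j=1,X=x)$. The hazard probability model and the hazard odds model are respectively
$$p_j(x)=\mathrm e^{\alpha_j+x^{\mathrm T}\beta}\qquad\text{and}\qquad p_j(x)/q_j(x)=\mathrm e^{\alpha_j+x^{\mathrm T}\beta}.$$
The unknown parameters are $\alpha$, $\beta$ and the joint law $G$ of $(X,C)$.

**Assumptions.** The number $J$ is fixed, and the true law $P$ satisfies one of the two models. Under $P$:

- $X$ is bounded and has a nonsingular variance matrix;
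- each $p_j(X)$ is bounded away from 1;
- $C$ is independent of $X$, and $P(C=t_J)>0$.

Put $c_j=P(C\ge t_{j+1}\mid C\ge t_j)$, so that $c_j>0$ for $j<J$ and $c_J=0$.

**Scores.** Set $\iota=0$ and $\omega_j=1/q_j$ in the probability model, and set $\iota=1$ and $\omega_j=1$ in the odds model. Let $J'=J-\iota$ and $e_j=D_j-R_jp_j(X)$. We often omit the argument $X$.

The score for $\alpha_j$ is $e_j\omega_j$, and the score for $\beta$ is $S=\sum_je_j\omega_jX$. For a real function $u$ of the covariates, define
$$V_j(u)=\min_{\gamma\in\mathbb R}E\left[R_jp_jq_j\omega_j^2\{u(X)-\gamma\}^2\right].$$
The information $I_j$ in the $j$th risk set is the symmetric matrix with $b^{\mathrm T}I_jb=V_j(b^{\mathrm T}X)$. The usual efficient information for $\beta$ is $I=\sum_{j=1}^JI_j$.

## 3 Conditional behavior of existing estimators

Consider an estimator with the expansion
$$n^{1/2}(\hat\beta-\beta)=n^{-1/2}\sum_{i=1}^n\psi(O_i)+o_p(1),\tag{1}$$
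where $\psi$ is bounded, with mean 0 and variance $\Sigma$. By Tan (2020, Sections 3–4), both of his estimators satisfy (1), with $\psi$ equal to a nonsingular matrix times $\sum_je_ja_j(X)$. Writing $\bar X_j=E(X\mid D_j=1)$, we have
$$a_j=X-\bar X_j\quad\text{(Breslow–Peto)},\qquad a_j=\kappa_j(X-\bar X_j)/q_j\quad\text{(weighted Mantel–Haenszel)},$$
where $\kappa_j=E(R_jq_j\mathrm e^{X^{\mathrm T}\beta})/E(R_j\mathrm e^{X^{\mathrm T}\beta})$. An efficient estimator in the odds model has the same form, with $a_j=X-E(R_jp_jq_jX)/E(R_jp_jq_j)$.

Let $K=\sum_kkD_k$ label the outcome, and let $T_0=n-\sum_{k\ge1}T_k$. Define
$$\mu_k=E(\psi\mid K=k),\qquad \Omega=\operatorname{var}(\mu_K),\qquad B_n=n^{-1/2}\sum_{k=0}^JT_k\mu_k.$$

**Proposition 1.** *(i) Under (1), $B_n$ converges in distribution to $\mathrm N(0,\Omega)$. The conditional law of $n^{1/2}(\hat\beta-\beta)-B_n$ given $\mathbf T$ converges weakly, in probability, to $\mathrm N(0,\Sigma-\Omega)$.*

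*(ii) In the odds model, for the weighted Mantel–Haenszel estimator and for every efficient estimator, $\Omega=0$ if and only if $J=1$ or $\beta=0$. In the probability model, for the Breslow–Peto estimator, $\Omega=0$ if and only if $\beta=0$.*

Thus the consistency asserted in Tan's conjecture holds, but the conditional limit $\mathrm N(0,\Sigma)$ holds only if $J=1$ or $\beta=0$. His Proposition 5, which treats one risk set at a time, is unaffected.

The explanation is that later counts depend on who failed earlier. If the events at $t_1$ fall unusually often on high-risk individuals, then the estimated effect increases and $T_2$ tends to decrease.

## 4 Lower bounds for conditional inference

**Conditional validity.** A *local sequence* $P_n$ has parameters
$$\alpha+n^{-1/2}a,\qquad \beta_n=\beta+n^{-1/2}b,\qquad (1+n^{-1/2}g)\,\mathrm dG,$$
where $a$ and $b$ are fixed vectors and $g(X,C)$ is bounded with mean 0. As in Tan's model, these laws allow censoring to depend on the covariates. If there is no censoring before $t_J$, then $g$ changes only the law of $X$.

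Fix a vector $\ell\ne0$ and $0<\varepsilon<1/2$, and put $z=\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the standard normal distribution function. We call confidence sets $\mathcal C_n$ for $\ell^{\mathrm T}\beta$ *conditionally valid* if, under every local sequence,
$$P_n(\ell^{\mathrm T}\beta_n\in\mathcal C_n\mid\mathbf T)\ge1-\varepsilon-o_p(1).\tag{2}$$
This asks only for approximate coverage at typical values of $\mathbf T$. Validity given more variables, such as $\mathbf T$ and all the covariates, implies (2) by taking conditional expectations. Hence our lower bounds also apply to any finer conditioning.

**Conditional information.** For $f\in\mathbb R^J$, let $Z_f=\sum_kf_kD_k$. Define functions of $x$ by the backward recursion
$$M_{J+1}=0,\qquad m_j=c_jM_{j+1},\qquad M_j=p_jf_j+q_jm_j,\tag{3}$$
and put $U_f=\sum_je_j(f_j-m_j)$. The Appendix shows that $U_f$ is the part of $Z_f$ attributable to the event process.

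Let $S_c$ be the residual of $S$ after least squares projection on the variables $e_j\omega_j$, $1\le j\le J$, and $U_f$, $f\in\mathbb R^J$. Define
$$I_c=\operatorname{var}(S_c),\qquad \sigma_c^{-2}=\min\{b^{\mathrm T}I_cb:\ell^{\mathrm T}b=1\}.$$
If $I_c$ is nonsingular, then $\sigma_c^2=\ell^{\mathrm T}I_c^{-1}\ell$. Otherwise $\sigma_c$ may be infinite.

**Proposition 2.** *(i) If $\mathcal C_n$ is conditionally valid, then for every real $t$,*
$$\liminf_{n\to\infty}P(\ell^{\mathrm T}\beta+n^{-1/2}t\in\mathcal C_n)\ge\Phi(z-|t|/\sigma_c).\tag{4}$$
*Its Lebesgue measure therefore satisfies $\liminf_n n^{1/2}E|\mathcal C_n|\ge2z\sigma_c$.*

*(ii) Suppose that $I_c$ is nonsingular. There is an estimator $\tilde\beta$ such that, under every local sequence, the conditional law of $n^{1/2}(\tilde\beta-\beta_n)$ given $\mathbf T$ converges weakly, in probability, to $\mathrm N(0,I_c^{-1})$. Its Wald intervals are conditionally valid. The lower and upper one-sided intervals attain (4) for $t<0$ and $t>0$ respectively.*

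It remains to evaluate $I_c$. Let $h_j=M_j$ in the probability model and $h_j=m_j$ in the odds model. In both cases (3) gives $f_j-m_j=\omega_j(f_j-h_j)$. Terms $e_ja_j(X)$ with different $j$ are uncorrelated, so
$$b^{\mathrm T}I_cb=\min_f\sum_{j=1}^JV_j(b^{\mathrm T}X-h_j).\tag{5}$$
Again by (3), the sequences $(h_j)$ available in (5) are exactly those satisfying
$$h_{J'+1}=0,\qquad h_j=u_j\,p_{j+\iota}+c_j\,q_{j+\iota}\,h_{j+1}\quad(j=J',\ldots,1),\tag{6}$$
for arbitrary real constants $u_j$.

**Two-sample analysis.** For a binary covariate, the minimum in (5) can be found exactly.

**Proposition 3.** *Suppose that $X\in\{0,1\}$ and $\beta\ne0$. Then $I_c=I_J$ in the odds model, and $I_c=0$ in the probability model.*

In the odds model, the first $J-1$ tables therefore contribute nothing to the first-order precision of conditionally valid inference. In the probability model, every conditionally valid confidence set satisfies $n^{1/2}E|\mathcal C_n|\to\infty$.

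**General covariates.** Suppose that $\beta\ne0$ and $J'\ge1$. Let $\Delta$ be the difference between the largest and smallest values of $x^{\mathrm T}\beta$ on the support of $X$. Define $\rho$ by
$$\beta^{\mathrm T}I_c\beta=\iota\,\beta^{\mathrm T}I_J\beta+\rho\sum_{j=1}^{J'}\beta^{\mathrm T}I_j\beta.$$
By (5) and (6), $0\le\rho\le1$. This is the fraction of information retained in the direction of $\beta$, leaving aside the last risk set in the odds model.

For either model, let $\rho^*(\Delta)$ be the supremum of $\rho$ over all $J$ with $J'\ge1$ and all laws that satisfy Section 2 and have range $\Delta$.

**Proposition 4.** *In each of the two models, for every $\Delta>0$,*
$$\tanh^2(\Delta/4)\le\rho^*(\Delta)\le\tanh^2(\Delta/2).\tag{7}$$
*If $\Delta<1/3$, then also*
$$\rho^*(\Delta)\le\frac{\Delta^2}{16(1-3\Delta)^2}.\tag{8}$$
*Hence $\rho^*(\Delta)/\Delta^2\to1/16$ as $\Delta\to0$.*

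The definition of $\sigma_c$ gives $\sigma_c^2\ge(\ell^{\mathrm T}\beta)^2/(\beta^{\mathrm T}I_c\beta)$ whenever $\ell^{\mathrm T}\beta\neq0$. This yields a comparison with the unconditional variance bound $\sigma^2=\ell^{\mathrm T}I^{-1}\ell$.

**Corollary 1.** *Suppose that $\beta\ne0$, and that either $X$ is scalar or $\ell=I\beta$. Then*
$$\frac{\sigma^2}{\sigma_c^2}\le\tanh^2(\Delta/2)+\iota\,\frac{\beta^{\mathrm T}I_J\beta}{\beta^{\mathrm T}I\beta}.$$

At $\beta=0$, the $h_j$ are constants and $I_c=I$. The bound is thus discontinuous at zero. Propositions 3 and 4 describe the estimation of a fixed nonzero effect, and they imply no loss for tests of no effect.

## 5 Comparison and extension

**Exact conditional coverage.** In the two-sample probability model, the absence of information reflects an exact failure of identification.

**Proposition 5.** *Consider the probability model with $X\in\{0,1\}$, $\beta>0$ and no censoring before $t_J$. Let $\bar\beta>\beta$ be the log odds ratio at $t_J$. For each $\beta'\in(0,\bar\beta)$, some law in the model has coefficient $\beta'$ and gives the same conditional distribution of the data given $\mathbf T$, for every $n$.*

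*Hence a confidence set whose conditional coverage is at least $1-\varepsilon$ throughout the model contains each such $\beta'$ with $P$-probability at least $1-\varepsilon$, for every $n$.*

**Continuous time.** Suppose that the hazard is $\lambda_0(t)\mathrm e^{X\beta}$, where $\lambda_0$ is positive and integrable on $[0,\tau]$. Each individual is followed until the event or until $\tau$. Let $I$ be the usual partial likelihood information per individual.

Define conditional validity as in (2), with $\mathbf T$ replaced by the unordered set of observed event times. Local sequences now have baseline hazard $\lambda_0(t)\exp\{n^{-1/2}a(t)\}$, where $a$ is bounded and measurable, and $g$ is a function of $X$.

**Proposition 6.** *In this setting, suppose that $X$ is scalar, bounded and nonconstant, and that $\beta\ne0$. Every conditionally valid confidence set for $\beta$ satisfies the conclusions of Proposition 2(i), with $\ell=1$ and $\sigma_c^{-2}$ replaced by $I\tanh^2(\Delta/2)$. If $X$ is binary, then $n^{1/2}E|\mathcal C_n|\to\infty$.*

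**Numerical example.** Consider the odds model with two equally likely groups, constant hazards $1/3$ and $2/3$, and no censoring before $t_J$. Direct calculation gives
$$I_j=\frac{(2/3)^{j-1}}{9(1+2^{j-1})}.$$
By Proposition 3, the best efficiency compatible with conditional validity is as follows.

| $J$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $I_c/I$ | 1 | .308 | .110 | .039 | .014 |

For $J=2$, the weighted Mantel–Haenszel estimator has $\Omega/\Sigma=9/305$. Its conditional bias thus has a standard deviation of about 0.17 standard errors. The defect is moderate in this example, yet removing it costs 69% of the information.

## 6 Conclusion

Unbiasedness given the number of events in each risk set does not extend to valid inference given all the numbers together. Under our assumptions, no change of estimating function or variance estimator can provide that validity without the loss described in Propositions 2–4. We have not determined $\rho^*(\Delta)$ exactly for fixed $\Delta$. Nor have we treated true laws with covariate-dependent censoring.

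## 7 Appendix: Technical details

**Preliminary facts.** For bounded $g(X,C)$, write $\bar g=E(g\mid O)$. Since $E(e_j\mid X,C)=0$, the variable $\bar g$ is orthogonal to every term $e_ja_j(X)$.

The likelihood of $O$ factors into a hazard part and a part involving only $G$. A local sequence therefore satisfies, uniformly in $O$,
$$\frac{\mathrm dP_n}{\mathrm dP}=1+n^{-1/2}s+O(n^{-1}),\qquad s=b^{\mathrm T}S+\sum_ja_je_j\omega_j+\bar g,\tag{9}$$
where the $a_j$ in (9) are the coordinates of the constant vector $a$.

We next show that for each $f$ there is a bounded function $g_f(X,C)$ with mean 0 such that
$$Z_f-EZ_f=U_f+\bar g_f.\tag{10}$$
With $R_{J+1}=0$, recursion (3) gives
$$f_jD_j+R_{j+1}M_{j+1}-R_jM_j=e_j(f_j-m_j)+M_{j+1}\{R_{j+1}-c_j(R_j-D_j)\}.$$
Summing over $j$ yields
$$Z_f=M_1+U_f+\sum_{j<J}M_{j+1}\{R_{j+1}-c_j(R_j-D_j)\}.$$
Take
$$g_f=M_1-EZ_f+\sum_{j<J}M_{j+1}\left(1\{C\ge t_{j+1}\}-c_j1\{C\ge t_j\}\right).$$
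Compare the sums in the last two displays. For a censored observation, they agree term by term. For an event observed at $t_k$, the terms with $j<k$ agree. The terms with $j\ge k$ vanish in the first sum, and have mean 0 given $X$ and $C\ge t_k$ in the second. This proves (10), and taking expectations shows that $Eg_f=0$.

**Proof of Proposition 1.** (i) The limit of $B_n=n^{-1/2}\sum_i\mu_{K_i}$ follows from the central limit theorem.

Given the labels $K_1,\ldots,K_n$, the observations form $J+1$ independent samples of sizes $T_0,\ldots,T_J$, drawn from the laws $P(\cdot\mid K=k)$. The conditional law of $n^{-1/2}\sum_i\{\psi(O_i)-\mu_{K_i}\}$ therefore depends only on $\mathbf T$. Since $T_k/n\to P(K=k)>0$, this law converges to the centered normal law with variance $E\operatorname{var}(\psi\mid K)=\Sigma-\Omega$. By Markov's inequality, the conditional probability that the remainder in (1) exceeds any fixed positive number tends to 0 in probability.

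(ii) We have $\Omega=0$ if and only if $E(\psi Z_f)=0$ for all $f$. By (10), this means that
$$\sum_jE\{R_jp_jq_ja_j(X)(f_j-m_j)\}=0\quad\text{for all }f.\tag{11}$$
For both estimators in the odds model, $E(R_jp_jq_ja_j)=0$ for all $j$. The same holds for the Breslow–Peto estimator when $\beta=0$. If $J=1$ or $\beta=0$, the $m_j$ are constants. This proves the "if" statements.

Now let $\beta\ne0$. In the odds model with $J\ge2$, let $f$ be the second coordinate vector. The left side of (11) becomes $-c_1E(p_1q_1p_2a_1)$. This is a negative multiple of the covariance of $p_2(X)$ and $X$ under a reweighted law of $X$. The weight is $p_1$ for the Mantel–Haenszel estimator and $p_1q_1$ for an efficient estimator. The inner product of this covariance with $\beta$ is positive, because $p_2$ is strictly increasing in the nonconstant variable $X^{\mathrm T}\beta$. Thus (11) fails.

For the Breslow–Peto estimator, let $f$ be the first coordinate vector. The left side of (11) becomes $-P(D_1=1)\operatorname{cov}(p_1,X\mid D_1=1)$, which is nonzero for the same reason. $\square$

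**Proof of Proposition 2.** (i) We use a standard consequence of local asymptotic normality and the Neyman–Pearson lemma (van der Vaart 1998, Chapters 6, 7 and 15). Suppose that $\mathrm dQ_n/\mathrm dP=1+n^{-1/2}s+O(n^{-1})$ uniformly, with $s$ bounded. Then the product laws $Q_n^n$ and $P^n$ are mutually contiguous, and for any events $A_n$,
$$\limsup_nQ_n^n(A_n)\le\varepsilon\quad\Longrightarrow\quad\limsup_nP^n(A_n)\le\Phi\{(Es^2)^{1/2}-z\}.\tag{12}$$

Fix $b$. By the definition of $S_c$, there are vectors $a$ and $f$ with
$$b^{\mathrm T}S_c=b^{\mathrm T}S+\sum_ja_je_j\omega_j+U_f.$$
Let $P_n$ be the local sequence with directions $(a,b,-g_f)$. Define a law $Q_n$ for one observation by
$$\mathrm dQ_n\propto\exp(n^{-1/2}Z_f)\,\mathrm dP_n.$$
This law need not belong to the model. By (9) and (10),
$$\mathrm dQ_n/\mathrm dP=1+n^{-1/2}b^{\mathrm T}S_c+O(n^{-1}).$$

The ratio $\mathrm dQ_n^n/\mathrm dP_n^n$ is a positive function of $\mathbf T$. Hence the two laws give the same conditional distribution of the data given $\mathbf T$. They are also mutually contiguous, since each is mutually contiguous with $P^n$.

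Let $A_n=\{\ell^{\mathrm T}\beta_n\notin\mathcal C_n\}$. By (2) and these two facts, $Q_n^n(A_n\mid\mathbf T)\le\varepsilon+o_p(1)$ under $Q_n^n$. Bounded convergence gives $\limsup_nQ_n^n(A_n)\le\varepsilon$. Then (12) gives
$$\liminf_nP(\ell^{\mathrm T}\beta+n^{-1/2}\ell^{\mathrm T}b\in\mathcal C_n)\ge\Phi\{z-(b^{\mathrm T}I_cb)^{1/2}\}.$$
Minimizing $b^{\mathrm T}I_cb$ subject to $\ell^{\mathrm T}b=t$ proves (4).

As in Pratt (1961), $n^{1/2}E|\mathcal C_n|$ is the integral over $t$ of the probability in (4). By Fatou's lemma, its lower limit is at least $2\sigma_cE(z+N)^+\ge2z\sigma_c$, where $N$ is standard normal. This includes the case $\sigma_c=\infty$.

(ii) Let $U$ be the vector that lists the $e_j\omega_j$ and the $U_f$ for the $J$ coordinate vectors $f$. Put $A=E(UU^{\mathrm T})$ and $\Gamma=E(SU^{\mathrm T})A^+$, where $A^+$ is the Moore–Penrose inverse. Then $S_c=S-\Gamma U$ and $E(SU^{\mathrm T})=\Gamma A$.

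Estimate $(\alpha,\beta)$ by Tan's estimators, and estimate $c_j$ by $\sum_iR_{j+1,i}/\sum_i(R_{ji}-D_{ji})$. All these estimators are root-$n$ consistent. Let $\hat S$ and $\hat U$ be the resulting plug-in versions, and let $\mathbb P_n$ denote the sample average. With $\hat A=\mathbb P_n(\hat U\hat U^{\mathrm T})$ and $\nu=n^{-1/4}$, define
$$\hat\Gamma=\mathbb P_n(\hat S\hat U^{\mathrm T})(\hat A+\nu\,\mathrm{Id})^{-1},\qquad \hat S_c=\hat S-\hat\Gamma\hat U,$$
$$\hat I_c=\mathbb P_n(\hat S_c\hat S_c^{\mathrm T}),\qquad \tilde\beta=\hat\beta+\hat I_c^{-1}\mathbb P_n\hat S_c.$$

The sample moments in $\hat\Gamma$ have errors $O_p(n^{-1/2})=o_p(\nu)$. Hence
$$\hat\Gamma=\Gamma-\nu\Gamma(\hat A+\nu\,\mathrm{Id})^{-1}+o_p(1).$$
The middle term tends to 0, because $\Gamma=\Gamma A^+A=\Gamma A^+\hat A+O_p(n^{-1/2})$. Thus $\hat\Gamma\to\Gamma$ and $\hat I_c\to I_c$ in probability.

Each coordinate of $S$ and $U$ is a sum of the $e_j$ multiplied by smooth functions of $X$ and the parameters. Its expected derivative in $c_j$ is 0. Its expected derivative in $(\alpha,\beta)$ is minus its covariance with the corresponding score. Since $S_c$ is orthogonal to the intercept scores and $E(S_cS^{\mathrm T})=I_c$, a Taylor expansion gives
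$$\mathbb P_n\hat S_c=\mathbb P_nS_c-I_c(\hat\beta-\beta)+o_p(n^{-1/2}).$$
So $\tilde\beta$ satisfies (1) with $\psi=I_c^{-1}S_c$. By contiguity, the same expansion holds under every local sequence.

By (10), $\psi$ is orthogonal to every $Z_f$, and hence $E(\psi\mid K)=0$. By (9),
$$E_{P_n}(\psi\mid K=k)=n^{-1/2}E(\psi s\mid K=k)+O(n^{-1}).$$
Under $P_n$, the conditional mean of $n^{-1/2}\sum_i\psi(O_i)$ given $\mathbf T$ therefore tends in probability to $E(\psi s)=b$. Its conditional variance tends to $I_c^{-1}$. Given the labels, the summands are independent and bounded, so Lindeberg's theorem gives the stated conditional limit. The claims about Wald intervals follow from this limit and the consistency of $\hat I_c$. $\square$

**Construction for Propositions 3 and 4.** Let $\eta\in[0,\Delta]$ be the linear predictor minus its smallest value on the support. Put $w=\mathrm e^\eta$ and $W=\mathrm e^\Delta$. For some constants $\theta_j>0$,
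$$p_j=\frac{\theta_jw}{1+\iota\theta_jw},\qquad\text{so that}\qquad \frac{p_j}{w}=\theta_j(1-\iota p_j).\tag{13}$$
We regard $p_j$ and $h_j$ as functions on the whole interval $[0,\Delta]$. A dot denotes differentiation in $\eta$.

Let $\mathcal S$ be the class of smooth functions $s:[0,\Delta]\to[0,1]$ with
$$0\le-\dot s\le1-s.$$
This class is convex and contains the constant 1. It contains each $q_j$, because $-\dot q_j$ equals $p_j$ or $p_jq_j$. It is closed under products, because
$$(1-s_1)s_2+s_1(1-s_2)\le1-s_1s_2.$$

For $s\in\mathcal S$, define
$$H_s=s\,(w-1)+(1-s)\,W(1-1/w).$$
This function equals 0 at $\eta=0$ and $W-1$ at $\eta=\Delta$. Differentiation gives
$$\dot H_s=s\cdot w+(-\dot s)\cdot(1+W-w)+(1-s+\dot s)\cdot W/w.$$
The right side is a convex combination of three numbers in $[1,W]$. Hence
$$1\le\dot H_s\le W.\tag{14}$$

*We claim that the $u_j$ in (6) can be chosen so that, for every $j\le J'$, $h_j$ equals $H_{s_j}$ plus a constant, with $s_j\in\mathcal S$.*

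Write $p=p_{j+\iota}$ and $q=1-p$. Two identities are needed.

First, put $s^\circ=1$ in the probability model and $s^\circ=q$ in the odds model. Then $H_{s^\circ}$ is an affine function of $p$. Indeed, it equals $w-1$ in the first case, and $(w-1)(1+\theta W)/(1+\theta w)$ with $\theta=\theta_{j+1}$ in the second.

Second, for any $s$,
$$H_{qs}-qH_s=W(p-p/w).$$
By (13), this is also an affine function of $p$.

For $j=J'$, the first identity proves the claim with $s_j=s^\circ$. Suppose that the claim holds at $j+1\le J'$. By the second identity, $qh_{j+1}$ differs from $H_{qs_{j+1}}$ by an affine function of $p$. Since $u_j$ is free, we can make $h_j$ equal, up to a constant, to
$$c_jH_{qs_{j+1}}+(1-c_j)H_{s^\circ}=H_{s_j},\qquad s_j=c_j\,q\,s_{j+1}+(1-c_j)s^\circ.$$
The closure properties of $\mathcal S$ give $s_j\in\mathcal S$. This proves the claim. Any constant multiple of this sequence also satisfies (6).

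**Proof of Proposition 3.** Multiply the constructed sequence by $\Delta/(W-1)$. For $j\le J'$, the function $\eta-h_j$ then takes the same value at $\eta=0$ and $\eta=\Delta$. These are the only support points, so $V_j(\eta-h_j)=0$. In the odds model, $h_J=0$ for every $f$. Thus (5), with $b=\beta$, gives $I_c=\iota I_J$. $\square$

**Proof of Proposition 4.** Let $\bar\eta_j\in[0,\Delta]$ be the mean of $\eta$ under the weights defining $V_j$. Taking $\gamma=u(\bar\eta_j)$ in the definition of $V_j$ shows that
$$|u(\eta)-u(\bar\eta_j)|\le k|\eta-\bar\eta_j|\ \text{ for all }\eta\quad\Longrightarrow\quad V_j(u)\le k^2V_j(\eta).\tag{15}$$

*Upper bound in (7).* Multiply the constructed sequence by $2/(W+1)$. By (14),
$$|1-\dot h_j|\le\frac{W-1}{W+1}=\tanh(\Delta/2)\qquad(j\le J').$$
Apply (15) to $u=\eta-h_j$, and sum over $j$ in (5).

*Lower bound in (7).* Take $J'=1$, $\beta=1$ and $X\in\{-\Delta/2,0,\Delta/2\}$. By (5) and (6), $1-\rho$ is the squared correlation of $X$ and $p_{1+\iota}(X)$ under the weights defining $V_1$.

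In the probability model, $p_1$ is proportional to $\mathrm e^X$. In the odds model, $\mathrm e^{-\alpha_2}p_2\to\mathrm e^X$ as $\alpha_2\to-\infty$, and the weights do not involve $\alpha_2$. It therefore suffices to consider the correlation of $X$ and $\mathrm e^X$.

Put $v=\mathrm e^{\Delta/2}$. Choose the law of $X$ so that the three weights are proportional to $(v\xi,1,\xi)$, and let $\xi\to0$. The deviations of $X$ from its central value are proportional to $(-1,1)$, and those of $\mathrm e^X$ to $(-1,v)$. The squared correlation tends to
$$\frac{(v+v)^2}{(v+1)(v+v^2)}=\frac{4v}{(1+v)^2}=1-\tanh^2(\Delta/4).$$

*Bound (8).* We make a different choice of the $u_j$ in (6). Define the chord slope
$$r_j(\eta)=\int_0^1\dot h_j\{\bar\eta_j+t(\eta-\bar\eta_j)\}\,\mathrm dt,$$
so that $h_j(\eta)-h_j(\bar\eta_j)=r_j(\eta)(\eta-\bar\eta_j)$. Since $\dot p_{j+\iota}>0$, we can choose $u_{J'},\ldots,u_1$ successively so that $r_j(\Delta/2)=1$. Each $\dot h_j$ then equals 1 at some point. Let
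$$d=\max_{j\le J'}\sup_\eta|\dot h_j-1|<\infty.$$

Define $Lh=\dot h-\ddot h=-w^2\,\mathrm d^2h/\mathrm dw^2$, and again write $p=p_{j+\iota}$ and $q=1-p$. Differentiate (6) twice in $w$, first multiplying by $1/q$ in the odds model. This gives
$$Lh_j=\begin{cases}c_jq\,Lh_{j+1}+2c_jp\,\dot h_{j+1}&\text{(probability model)},\\ c_jq\,Lh_{j+1}+2p\,\dot h_j&\text{(odds model)}.\end{cases}$$
Thus $1-Lh_j$ is pointwise a convex combination of $1$, $1-Lh_{j+1}$, and one of $1-2\dot h_{j+1}$ and $1-2\dot h_j$. Starting from $h_{J'+1}=0$, backward induction gives $|1-Lh_j|\le1+2d$. Therefore
$$|\ddot h_j|=|(\dot h_j-1)+(1-Lh_j)|\le1+3d.$$

Since $\dot h_j=1$ somewhere, it follows that $d\le\Delta(1+3d)$. For $\Delta<1/3$, this gives $1+3d\le1/(1-3\Delta)$. Finally, $|\dot r_j|\le\frac12\sup|\ddot h_j|$ and $r_j(\Delta/2)=1$, so
$$|r_j-1|\le\frac{\Delta}{4(1-3\Delta)}.$$
Applying (15) to $u=\eta-h_j$ proves (8). The limit $1/16$ follows from (8) and the lower bound in (7). $\square$

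**Proof of Proposition 5.** An observation is now determined by $(X,K)$. Given $\mathbf T$, the labels are arranged uniformly at random. The conditional law of the data is therefore determined by the odds of $X=1$ given each value of $K$.

Put $\pi=P(X=1)/P(X=0)$ and $\zeta_j=q_j(1)/q_j(0)\in(0,1)$, so that $\mathrm e^{\bar\beta}=\mathrm e^\beta/\zeta_J$. The required odds are
$$\pi\mathrm e^\beta\prod_{l<j}\zeta_l\quad(K=j\ge1),\qquad \pi\mathrm e^{\beta}\,\mathrm e^{-\bar\beta}\prod_{l<J}\zeta_l\quad(K=0).$$
They depend only on $\pi\mathrm e^\beta$, $\zeta_1,\ldots,\zeta_{J-1}$ and $\bar\beta$.

Given $\beta'\in(0,\bar\beta)$, set $\pi'=\pi\mathrm e^{\beta-\beta'}$, $\zeta_j'=\zeta_j$ for $j<J$, and $\zeta_J'=\mathrm e^{\beta'-\bar\beta}$. Define
$$p_j'(0)=\frac{1-\zeta_j'}{\mathrm e^{\beta'}-\zeta_j'},\qquad p_j'(1)=\mathrm e^{\beta'}p_j'(0).$$
These hazards lie in $(0,1)$ and satisfy $q_j'(1)/q_j'(0)=\zeta_j'$. All the displayed odds are therefore unchanged. Every possible value of $\mathbf T$ has positive probability under both laws, so conditional coverage of $\beta'$ transfers to $P$. $\square$

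**Proof of Proposition 6.** Transform time so that the hazard is $w=\mathrm e^\eta\in[1,W]$, and keep the symbol $\tau$ for the end of follow-up. Let $\mathcal M(t)=\delta1\{Y\le t\}-w\min(Y,t)$. A local sequence satisfies the expansion in (9) with
$$s=\int\{bX+a(t)\}\,\mathrm d\mathcal M(t)+g(X).$$

For a bounded function $f$ on $[0,\tau]$, put
$$m(t,X)=\int_t^\tau f(y)\,w\,\mathrm e^{-w(y-t)}\,\mathrm dy.$$
Since $\partial_tm=w(m-f)$ almost everywhere and $m(\tau,X)=0$,
$$\delta f(Y)=m(0,X)+\int\{f(t)-m(t,X)\}\,\mathrm d\mathcal M(t).$$
This is the analogue of (10); see Efron & Johnstone (1990) for such identities.

Let $V_t(u)=\min_\gamma E[w\mathrm e^{-wt}\{u(X)-\gamma\}^2]$, so that $I=\int_0^\tau V_t(X)\,\mathrm dt$. Let $\gamma(t)$ be the minimizer for $u=bX-m(t,X)$, which is bounded in $t$. Choose
$$a=-f-\gamma,\qquad g=Em(0,X)-m(0,X),$$
and tilt $P_n$ by $\exp\{n^{-1/2}\delta f(Y)\}$. The tilt of the product law depends only on the set of event times. The score of the tilted law is $\int\{bX-m(t,X)-\gamma(t)\}\,\mathrm d\mathcal M(t)$. Hence the proof of Proposition 2(i) applies, with $b^{\mathrm T}I_cb$ replaced by
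$$\inf_f\int_0^\tau V_t\{bX-m(t,X)\}\,\mathrm dt.\tag{16}$$

Expression (16) is proportional to $b^2$, so it suffices to take $b=\beta$. Consider
$$f_\xi(y)=1+W+W(\tau-y)+\xi^{-1}1\{y>\tau-\xi\},$$
and put $s_t=\mathrm e^{-w(\tau-t)}$. As $\xi\to0$, the corresponding functions $m$ remain uniformly bounded. For each $t<\tau$, they converge to
$$(1+W)(1-s_t)+W(\tau-t)-W(1-s_t)/w+ws_t=H_{s_t}+1+W(\tau-t).$$
We have $s_t\in\mathcal S$, because $y\mathrm e^{-y}\le1-\mathrm e^{-y}$ for $y\ge0$.

Multiply $f_\xi$ by $2/(W+1)$. By (14), (15) and bounded convergence, (16) is at most $\beta^2I\tanh^2(\Delta/2)$. If $X$ is binary, multiply by $\Delta/(W-1)$ instead. The argument for Proposition 3 then shows that (16) is zero. $\square$
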